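\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\Lh}{\hat L}
\newcommand{\be}{\mathbf e}
\newcommand{\ones}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\cE}{\mathcal E}

\title{A Polynomial Residual Tolerance for Spectral Partitioning\\ of Graphs with Randomly Perturbed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral partitioning sweeps a numerical approximation of the Fiedler vector, so it needs a tolerance for the eigensolver.
In the worst case, no tolerance that depends only on the size of the graph and the range of its weights guarantees the cut of the exact eigenvector.
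We show that slight noise in the existing edge weights removes this obstruction.
Take any connected graph other than a star, with $n$ vertices and $m$ edges, and give it independent weights in $[1/W,1]$ whose logarithms have densities at most $1/\sigma$.
With probability at least $1-\zeta$, the gap above the Fiedler value of the normalized Laplacian, every entry of the Fiedler vector, and every difference of two entries have magnitude at least $(\sigma\zeta/(nW))^{C}$, for an absolute constant $C$.
The only exceptions are leaves with a common neighbor, whose entries are equal.
The combinatorial Laplacian obeys the same bounds without exceptions.
In this model an inverse polynomial residual tolerance, chosen with no knowledge of the spectrum, therefore recovers the best sweep cut of the exact Fiedler vector.
With probability $1-O(\zeta)$ the power method finds this cut in polynomially many steps, and when the Fiedler value is at most $1/2$ a Lanczos method finds it in an expected $\tilde O(m^{3/2}(\sigma\zeta)^{-1/2})$ arithmetic operations.
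\end{abstract}

\section{Introduction}

A spectral partitioner computes an eigenvector of a graph Laplacian, sorts the vertices by its entries, and cuts the sorted list.
The first step is approximate and the other two are discontinuous.
It is therefore not clear how accurate the first step must be before the cut is the one that the exact eigenvector would give.

Fairbanks, Sanders and Bader~\cite{FSB} express a sufficient residual tolerance in terms of two quantities, a gap in the spectrum and the distance from the eigenvector entries to the threshold of the cut.
They evaluate both for the ring of cliques, whose eigenpairs have a closed form, and they identify tolerances for general graphs as a difficult problem.
The difficulty is that neither quantity is known until the eigenproblem has been solved.
This paper bounds both in advance, for graphs of arbitrary structure whose weights carry a little noise.

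We first fix notation.
Throughout, $G=(V,E)$ is a connected simple graph with $n\ge3$ vertices, $m$ edges and positive weights $w_e$.
We write $u\sim v$ for adjacent vertices and set $w_{uv}=0$ for other pairs.
The degrees are $d_u=\sum_v w_{uv}$, and $\Vol(S)=\sum_{u\in S}d_u$.
The conductance of a nonempty proper subset $S$ is
\[
\phi(S)=\frac{\sum_{u\in S,\,v\notin S}w_{uv}}{\min(\Vol(S),\Vol(\bar S))}\le 1 .
\]
The sweep cuts of a vector $y$ are the nontrivial cuts $\{u: y_u>t\}$, and $\phi(y)$ is the least conductance among them.

Let $A$ be the weighted adjacency matrix and $D$ the diagonal matrix of degrees.
The combinatorial Laplacian is $L=D-A$ and the normalized Laplacian is $\Lh=D^{-1/2}LD^{-1/2}$.
We treat both through the problem
\[
Ly=\lambda My,\qquad y^TMy=1,\qquad M\in\{D,I\},
\]
with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.
A solution $y$ for $\lambda_2$ is a \emph{Fiedler vector}.
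When $M=D$, the vector $D^{1/2}y$ is a unit eigenvector of $\Lh$.
A unit vector $x$ has Rayleigh quotient $\mu=x^T\Lh x$ and residual $\norm{\Lh x-\mu x}$.
Norms without a subscript are Euclidean, and $\norm f_M^2=f^TMf$.

The classical guarantee for approximate eigenvectors is the following.

\begin{thm}[Cheeger inequality for test vectors~\cite{Mihail}]\label{thm:cheeger}
A unit vector $x\perp D^{1/2}\ones$ with Rayleigh quotient $\mu$ satisfies $\phi(D^{-1/2}x)\le\sqrt{2\mu}$.
\end{thm}

This shows that an approximation inherits the \emph{bound} satisfied by the Fiedler vector.
It need not inherit the \emph{cut}, which can be much better than the bound.
For an example, join two cycles of length $q$ by a matching whose weight is slightly below $1-\cos(2\pi/q)$.
Such products are studied in~\cite{GM,GO}.
The Fiedler vector separates the two cycles and has conductance $O(q^{-2})$.
The next eigenvectors have eigenvalue arbitrarily close to $\lambda_2$, and all their sweep cuts have conductance $\Omega(q^{-1})$.
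So no tolerance that depends only on $n$ and the range of the weights works for all inputs.

\subsection{A Noise Model}

The example depends on a precise coincidence among its weights.
Smoothed analysis~\cite{STsmooth} asks whether bad examples survive a small random perturbation.
We use the following model, in which $W\ge1$ and $0<\sigma\le1$.

\begin{quote}
The weights $w_e$, $e\in E$, are independent and lie in $[1/W,1]$, and each $\log w_e$ has a density bounded by $1/\sigma$.
\end{quote}

For instance, an adversary may choose $G$ and weights $\bar w_e\in[\exp(\sigma)/W,1]$, after which $w_e=\bar w_e\exp(-\sigma\xi_e)$ with $\xi_e$ independent and uniform on $[0,1]$.
This perturbation adds no edges or loops, and it changes the conductance of each cut by a factor of at most $\exp(\sigma)$.
All probabilistic statements below assume the model, and they concern the eigenvectors of the perturbed graph.
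For a failure probability $\zeta\in(0,1)$ we write
\[
R=\frac{nW}{\sigma\zeta}.
\]

Two degeneracies of the normalized problem survive every perturbation.
If $G$ is a star, then $\lambda_2=1$ has multiplicity $n-2$.
This is harmless, since every cut of a star has conductance $1$.
If $i$ and $j$ are \emph{twin leaves}, meaning that each has one neighbor and it is the same vertex, then $y_i=y_j$ whenever $\lambda\neq1$.
We will see that there are no others.

\subsection{Contributions}

The main result is Theorem~\ref{thm:main}.
If $G$ is not a star, then with probability at least $1-\zeta$ the normalized problem satisfies
\[
\lambda_3-\lambda_2\ge R^{-C},\qquad |y_i|\ge R^{-C},\qquad |y_i-y_j|\ge R^{-C}
\]
for all vertices $i$ and all pairs $i\ne j$ other than twin leaves.
The exponent $C$ is absolute. The proof gives a large value, which we have not optimized.
Nothing is assumed about clusters, degrees or expansion.
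Theorem~\ref{thm:comb} proves the same bounds for the combinatorial Laplacian, with stars and twin leaves included.

For eigenvalues we obtain an explicit estimate.
Theorem~\ref{thm:gap} implies that, for each $k$, the normalized problem has $\lambda_k\le1/2$ and $\lambda_{k+1}\le(1+\epsilon)\lambda_k$ with probability $O(\epsilon m\log(nW)/\sigma)$.
As a bound for general $k$ this is sharp up to the logarithm.

Section~\ref{sec:tol} draws the consequences for partitioning, each with probability $1-O(\zeta)$.
A tolerance of $R^{-O(1)}$, that is, $O(\log R)$ bits of accuracy, recovers the best sweep cut of the exact Fiedler vector.
The randomly started power method, stopped by the usual residual test, reaches this cut in polynomially many steps.
When $\lambda_2\le1/2$, a Lanczos method reaches it in an expected $m^{3/2}(\sigma\zeta)^{-1/2}(\log R)^{O(1)}$ operations of exact arithmetic.

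\subsection{Related Work}

The closest earlier result is due to Poignard, Pereira and Pade~\cite{PPP}.
They show that, for almost all weights on a fixed connected graph, the combinatorial Laplacian has simple eigenvalues and a Fiedler vector with no zero entry.
This is a discrete counterpart of Uhlenbeck's genericity theorems for eigenfunctions~\cite{Uhl}.
Such results show that an exceptional set has measure zero, and they give no tolerance.
We obtain polynomial bounds, separate the entries from one another, and treat the normalized Laplacian as well.

Quantitative eigenvalue separation is known for random diagonal perturbations~\cite{Minami,CGK} and for random perturbations of all entries~\cite{NTV,APSSS}.
Our proof of Theorem~\ref{thm:gap} follows Combes, Germinet and Klein~\cite{CGK} in combining interlacing with an average over one random variable.
The interlacing property is a weighted form of that of Chen et al.~\cite{CDHLPS}.
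The additional difficulty is that the eigenvalues of $\Lh$ are not monotone in the weights and do not change when all weights are scaled.
Perturbations that preserve a sparsity pattern appear in the smoothed analysis of Gaussian elimination~\cite{SST}.
Beier and V\"ocking~\cite{BV} use bounded densities to show that logarithmically many bits determine the solution of a discrete optimization problem.

For partitioning, the stopping criteria of~\cite{FZB} and the nearly linear time method of Spielman and Teng~\cite{STsolve} aim at the bound in Theorem~\ref{thm:cheeger}.
Kwok et al.~\cite{KLLOT} improve that bound using higher eigenvalues.
Athreya et al.~\cite{AKL} choose tolerances for particular random matrix models, and Peng and Yoshida~\cite{PY} bound the sensitivity of spectral clustering in terms of the spectrum.
We know of no earlier polynomial tolerance that recovers the exact Fiedler cut without a hypothesis on the spectrum or on the structure of the graph.

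\section{Gaps Between Eigenvalues}\label{sec:gaps}

We show that an eigenvalue must respond to the weights, and that it has little room to move while it stays close to the next one.

We will use some elementary bounds.
The degrees lie in $[1/W,n]$, so $\norm y_\infty\le\sqrt W$.
A Fiedler vector has an entry of magnitude at least $1/n$ and an entry of the opposite sign.
Applying Cauchy--Schwarz along a path between them gives
\begin{equation}\label{eq:basic}
\lambda_2=y^TLy\ge \frac1{n^3W}.
\end{equation}
For $M=I$ all eigenvalues are at most $2n$.
For $M=D$ they are at most $2$ and sum to $n$, so $\lambda_2\le3/2$.

\subsection{Sensitivity to the Weights}

For an eigenpair $(\lambda,y)$ put $H=L-\lambda M$ and $\theta=1-\lambda$.
When $M=D$ we have $H=\theta D-A$.
Let $E_e$ be the derivative of $H$ with respect to $w_e$, with $\lambda$ held fixed.
For $e=uv$ and any vector $z$,
\begin{equation}\label{eq:Ee}
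z^TE_ey=
\begin{cases}
z_u(\theta y_u-y_v)+z_v(\theta y_v-y_u) & \text{if } M=D,\\
(z_u-z_v)(y_u-y_v) & \text{if } M=I.
\end{cases}
\end{equation}

The number of distinct eigenvalues is maximal outside the zero set of a nonzero polynomial in $w$, namely a subdiscriminant of $\det(L-tM)$.
Near a point outside this set the multiplicities are constant, so the eigenvalues and eigenprojections are analytic.
At such a point, and also whenever $\lambda$ is simple, we may differentiate $Hy=0$.
Writing $\partial_e=\partial/\partial w_e$, we get
\begin{equation}\label{eq:diff}
H\,\partial_ey=-E_ey+(\partial_e\lambda)My,\qquad \partial_e\lambda=y^TE_ey .
\end{equation}

The following identity describes the effect of scaling all edges at one vertex.
It plays the role of a conformal variation of a metric.

\begin{lemma}\label{lem:sum}
Let $M=D$, let $z$ be any vector, and put $h_u=z_uy_u$. For every vertex $u$,
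\[
\sum_{v\sim u}w_{uv}\,z^TE_{uv}y=-\theta(Lh)_u+y_u(Hz)_u .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:Ee}, the left side is $z_u(Hy)_u+\theta(Ah)_u-y_u(Az)_u$.
Substitute $Hy=0$ and $Az=\theta Dz-Hz$.
\end{proof}

\begin{lemma}\label{lem:sens}
Let $M=D$ and let $(\lambda,y)$ be an eigenpair with $0<\lambda\le3/2$. Then
\[
T:=\sum_e w_e\,|y^TE_ey|\ \ge\ \frac{\lambda|\theta|}{32\log(nW)} .
\]
\end{lemma}
\begin{proof}
Write $\cE(f)=f^TLf$. Put $c=\sqrt{\lambda/(12m)}$ and $g_u=\max(|y_u|,c)$.
The numbers $\log g_u$ lie in an interval of length $\Lambda=\log(\sqrt W/c)$, and $\Lambda\le4\log(nW)$ by \eqref{eq:basic}.
Subtract a constant from them to obtain a vector $f$ with $\norm f_\infty\le\Lambda/2$.

Apply Lemma~\ref{lem:sum} with $z=y$, multiply by $f_u$, and sum over $u$. This gives
\[
|\theta|\sum_{uv\in E}w_{uv}(\log g_u-\log g_v)(y_u^2-y_v^2)\le\Lambda T .
\]
If $|y_u|\ge|y_v|$, then $y_u^2-y_v^2\ge g_u^2-g_v^2\ge0$ and $(\log g_u-\log g_v)(g_u+g_v)\ge2(g_u-g_v)$.
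Hence $2|\theta|\,\cE(g)\le\Lambda T$.
The entries of $g-|y|$ lie in $[0,c]$, so
\[
\cE(|y|)\le2\cE(g)+2mc^2=2\cE(g)+\lambda/6 .
\]

Now consider an edge with $y_uy_v<0$. Since $\theta\ge-1/2$,
\[
y^TE_{uv}y=\theta(|y_u|-|y_v|)^2+2(1+\theta)|y_uy_v|\ \ge\ |y_uy_v|-\tfrac12(|y_u|-|y_v|)^2 .
\]
It follows that
\[
\lambda=\cE(|y|)+4\sum_{uv\in E,\ y_uy_v<0}w_{uv}|y_uy_v|\le3\cE(|y|)+4T\le6\cE(g)+\lambda/2+4T .
\]
Thus $\lambda|\theta|\le(6\Lambda+8)T\le32\log(nW)\,T$.
\end{proof}

\subsection{The Probability of a Small Gap}

\begin{thm}\label{thm:gap}
Let $2\le k\le n-1$ and $\epsilon,\tau>0$. For $M=D$,
\[
\Prob\big[\lambda_{k+1}\le(1+\epsilon)\lambda_k,\ \ \lambda_k\le3/2,\ \ |1-\lambda_k|\ge\tau\big]\le\frac{64\,\epsilon\, m\log(nW)}{\sigma\tau}.
\]
For $M=I$, $\ \Prob[\lambda_{k+1}\le(1+\epsilon)\lambda_k]\le2\epsilon m/\sigma$.
\end{thm}
\begin{proof}
Let $\mathcal B$ be the event $\lambda_{k+1}\le(1+\epsilon)\lambda_k$.
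Fix an edge $e$ and all weights except $s=w_e$.

We claim that $\lambda_k(s')\le\lambda_{k+1}(s)$ for all $s$ and $s'$.
Put $t=\lambda_{k+1}(s)$.
At $s$, the form $L-tM$ is nonpositive on a subspace of dimension $k+1$.
Passing to $s'$ adds a matrix with at most one positive eigenvalue.
For $M=I$ this holds because the matrix has rank at most one.
For $M=D$ it is $s'-s$ times a $2\times2$ block with eigenvalues $2-t\ge0$ and $-t\le0$.
So at $s'$ the form is nonpositive on a subspace of dimension $k$, which proves the claim.

Let $c=\sup_s\lambda_k(s)$.
Then $\lambda_k(s)\le c\le\lambda_{k+1}(s)$ for every $s$.
On $\mathcal B$ the value of $\log\lambda_k(s)$ is therefore confined to $[\log c-\epsilon,\log c]$.

For fixed $t$, the determinant of $L-tM$ is a polynomial of degree at most two in $s$, and it vanishes identically for at most $n$ values of $t$.
So the Lipschitz function $\log\lambda_k(s)$ takes almost every value at most twice.
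By the change of variables formula,
\[
\int 1_{\mathcal B}\,|\partial_e\log\lambda_k|\,ds\le2\epsilon .
\]
The density of $w_e$ at $s$ is at most $1/(\sigma s)$.
Averaging over the other weights, summing over $e$ and using \eqref{eq:diff}, we obtain
\[
\mathbb E\Big[1_{\mathcal B}\,\frac1{\lambda_k}\sum_ew_e|y^TE_ey|\Big]\le\frac{2\epsilon m}\sigma ,
\]
where $y$ is an eigenvector for $\lambda_k$.
For $M=I$ the sum equals $\lambda_k$. For $M=D$ apply Lemma~\ref{lem:sens}.
\end{proof}

\begin{rem}
The factor $m/\sigma$ is needed for general $k$.
Attach $q$ paths of length two to a central vertex, with inner weights $a_j\in[\exp(-\sigma)/4,1/4]$ and outer weights $b_j\in[\exp(-\sigma),1]$.
Deleting the central row and column of $\Lh$ leaves the eigenvalues $1\pm\sqrt{b_j/(a_j+b_j)}$.
By Cauchy interlacing, $\lambda_2,\dots,\lambda_q$ lie in a subinterval of $(0,1/2)$ whose endpoints have ratio $1+O(\sigma)$.
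So at least half of the consecutive ratios among them are $1+O(\sigma/m)$.
We do not claim that the bound is sharp for $k=2$.
\end{rem}

\section{Gaps Between Entries of the Fiedler Vector}\label{sec:entries}

From now on $\lambda=\lambda_2$ and $y$ is the Fiedler vector.
An algebraic function of the weights is unlikely to be small where its gradient is large.
We apply this principle three times: to the entries of $y$, to an auxiliary quantity at each vertex, and to the differences of entries.
Each application uses the previous ones to bound a gradient from below.

\subsection{Definitions}

Where $\lambda$ is simple, $\lambda$ and $y$ are locally analytic functions of $w$.
An \emph{observable} is a function $F=P/Q$, where $P$ and $Q$ are real polynomials of degree at most $3n$ in $(w,\lambda,y)$, each of them even or odd in $y$.
It is defined where $\lambda$ is simple and $Q\ne0$.
We write $\nabla F=(\partial_eF)_{e\in E}$ for its total derivative with respect to the weights.
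Neither $|F|$ nor $|\partial_eF|$ depends on the sign of $y$.

\begin{lemma}\label{lem:ball}
For every observable $F$ and all $\alpha,\beta>0$,
\[
\Prob\big[F\text{ is defined},\ |F|\le\alpha,\ \norm{\nabla F}_\infty\ge\beta\big]\le\frac{9n^5W}{\sigma}\cdot\frac\alpha\beta .
\]
\end{lemma}
\begin{proof}
Fix $e$ and all weights except $s=w_e$.
The entries of $H$ have degree at most two in $(s,\lambda)$.
At a simple eigenvalue, $\adj H=\omega\,yy^T$, where
\[
\omega=\operatorname{tr}(M\adj H)=-\partial(\det H)/\partial\lambda\ne0 .
\]
Fix $t>0$.
The polynomial $P^2-t^2Q^2$ is even in $y$, so it can be written in terms of $s$, $\lambda$ and the products $y_uy_v$.
Replace each product by $(\adj H)_{uv}/\omega$ and multiply by $\omega^{3n}$.
The result is a polynomial $U(s,\lambda)$ of degree at most $9n^2$.

Suppose that $|F|=t$ and $\partial_eF\ne0$ at $s_0$.
Near $(s_0,\lambda(s_0))$ the complex curve $\det H=0$ is the graph of a holomorphic function of $s$.
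Along this graph $U=\omega^{3n}Q^2(F^2-t^2)$ has a simple zero at $s_0$.
So this point is an isolated common zero of $\det H$ and $U$.
By B\'ezout's theorem there are at most $18n^3$ such points.

By the change of variables formula, the set of $s$ with $|F|\le\alpha$ and $|\partial_eF|\ge\beta$ has length at most $18n^3\alpha/\beta$.
The density of $w_e$ is at most $W/\sigma$.
Summing over the $m\le n^2/2$ edges gives the result.
\end{proof}

We will use the lemma in the following form.
\begin{quote}
$(\ast)$ Given at most $n^2$ observables and $\kappa=R^{-O(1)}$, there is $\alpha=R^{-O(1)}$ such that, with probability at least $1-\zeta/4$, each of them that is defined and satisfies $|F|+\norm{\nabla F}_\infty\ge\kappa$ also satisfies $|F|\ge\alpha$.
\end{quote}
This follows by taking $\beta=\kappa/2$ and $\alpha=\kappa\sigma\zeta/(72n^7W)$.

Call the weights \emph{$K$-conditioned} if $K\ge nW$, $\lambda_3-\lambda_2\ge1/K$ and, in the case $M=D$, also $|\theta|\ge1/K$.
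For such weights we write $a\lesssim b$, or $a=O_K(b)$, if $|a|\le K^cb$ for an absolute constant $c$.
For vectors this is meant entrywise.
Thus $y$, $\lambda^{\pm1}$ and $d_u^{\pm1}$ are $O_K(1)$.
When $M=D$, so is $(1-\theta^2)^{-1}$, because $1-\theta^2=\lambda(2-\lambda)\ge\lambda/2$.
Expanding in the eigenbasis shows that
\begin{equation}\label{eq:inv}
f^TMy=0\quad\Longrightarrow\quad f\lesssim\norm{Hf}_\infty .
\end{equation}

For a linear observable $F=b^Ty$, where $b=\be_i$ or $b=\be_i-\be_j$, define the \emph{adjoint vector} $z$ by
\begin{equation}\label{eq:adj}
Hz=b-F\,My,\qquad z^TMy=0 .
\end{equation}
It exists because the right side is orthogonal to $y$, and $z\lesssim1$ by \eqref{eq:inv}.
Multiply \eqref{eq:diff} by $z^T$ and use $2y^TM\partial_ey=-y^T(\partial_eM)y$. This gives
\begin{equation}\label{eq:grad}
\partial_eF=-z^TE_ey-\tfrac12F\,y^T(\partial_eM)y .
\end{equation}

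\subsection{Entries Near Zero}

The next lemma is where we use that $\lambda$ is the second eigenvalue.
Its proof is a quantitative form of the nodal domain argument of Courant and Fiedler~\cite{Fiedler}.

\begin{lemma}\label{lem:nodal}
Let $M\in\{D,I\}$, let the weights be $K$-conditioned, and let $z$ be the adjoint vector of $F=y_i$.
Suppose that $y_i\lesssim\alpha$, and that $z_uy_v\lesssim\alpha$ whenever $u=v$ or $u\sim v$.
Then $1\lesssim\alpha$.
\end{lemma}
\begin{proof}
Split $y=y^+-y^-$ and $z=z^+-z^-$ into positive and negative parts.
Since $H\ones=-\lambda M\ones$ and $\ones^TMy=0$, equation \eqref{eq:adj} gives $\ones^TMz=-1/\lambda$.
Hence $1\lesssim\norm{z^-}_M$.
Also $\ones^TMy^+=\frac12\ones^TM|y|\ge1/(2\norm y_\infty)$.
So there is a scalar $c\lesssim1$ for which $f=z^--cy^+$ satisfies $\ones^TMf=0$.

The off-diagonal entries of $H$ are nonpositive. Therefore
\begin{align*}
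(y^+)^THy^+&=(y^+)^THy^-\le0,\\
(z^-)^THz^-&\le-(z^-)^THz=-z_i^-+y_i\,(z^-)^TMy\le O_K(\alpha).
\end{align*}
By hypothesis $(z^-)^THy^+\lesssim\alpha$, and so $f^THf\le O_K(\alpha)$.

Write $f=ty+f'$, where $f'$ is $M$-orthogonal to both $\ones$ and $y$, and $t\lesssim1$.
Then $(\lambda_3-\lambda_2)\norm{f'}_M^2\le f^THf$, so $\norm{f'}_M^2\lesssim\alpha$.
On the other hand $f'=z^--(cy^++ty)$, and the hypothesis gives $(z^-)^TM(cy^++ty)\lesssim\alpha$.
Thus $\norm{z^-}_M^2\le\norm{f'}_M^2+O_K(\alpha)\lesssim\alpha$.
\end{proof}

\begin{lemma}\label{lem:entry}
If $M=D$ and the weights are $K$-conditioned, then $1\lesssim|y_i|+\norm{\nabla y_i}_\infty$ for every vertex $i$.
\end{lemma}
\begin{proof}
Let $\alpha=|y_i|+\norm{\nabla y_i}_\infty$, let $z$ be the adjoint vector, and put $h_u=z_uy_u$.
By \eqref{eq:grad}, $z^TE_ey\lesssim\alpha$ for every edge.
By \eqref{eq:adj}, $y_u(Hz)_u\lesssim\alpha$ for every vertex.
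Lemma~\ref{lem:sum} now gives $Lh\lesssim\alpha$.
Since $\ones^TDh=z^TDy=0$, we have $\lambda\norm h_D^2\le h^TLh$, and hence $h\lesssim\alpha$.

For an edge $uv$, the two numbers $z_uy_v$ and $z_vy_u$ have sum $\theta(h_u+h_v)-z^TE_{uv}y\lesssim\alpha$ and product $h_uh_v\lesssim\alpha^2$.
So each of them is $O_K(\alpha)$, and Lemma~\ref{lem:nodal} applies.
\end{proof}

\subsection{Moving a Single Entry}

In this subsection $M=D$.
We look for a change of weights that moves $y_u$ and leaves the other entries fixed.
For $v\sim u$ put $a_{uv}=y_u-\theta y_v$.
If these numbers are nonzero for all neighbors $v$ of $u$, define
\[
\Phi_u=\sum_{v\sim u}w_{uv}\,\frac{y_v}{a_{uv}} .
\]
This is an observable with denominator $\prod_{v\sim u}a_{uv}$, and it is homogeneous of degree zero in $y$.

Consider the direction in weight space with $\dot w_{uv}=-w_{uv}/a_{uv}$ for $v\sim u$, and $\dot w_e=0$ on all other edges.
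Put $E_*=\sum_e\dot w_eE_e$. We claim that
\begin{equation}\label{eq:star}
E_*y=-H\be_u+(1-\theta^2)\,\Phi_u\,\be_u .
\end{equation}
At a neighbor $v$, the left side is $\dot w_{uv}(\theta y_v-y_u)=w_{uv}$.
At $u$, use
\begin{equation}\label{eq:a}
\theta y_u-y_v=\theta a_{uv}-(1-\theta^2)y_v
\end{equation}
to see that the left side is $-\theta d_u+(1-\theta^2)\Phi_u$.
Both sides vanish at all other vertices.

So when $\Phi_u=0$, this direction moves only $y_u$, up to normalization.
The next lemma shows that it then also moves $\Phi_u$, because the derivative is a multiple of a sum of squares.

\begin{lemma}\label{lem:phi}
Let the weights be $K$-conditioned, and suppose that $|y_v|\ge1/K$ and $|a_{uv}|\ge1/K$ for all $v\sim u$.
Then $1\lesssim|\Phi_u|+\norm{\nabla\Phi_u}_\infty$.
\end{lemma}
\begin{proof}
Let $\alpha=|\Phi_u|+\norm{\nabla\Phi_u}_\infty$, and let dots denote derivatives in the direction $\dot w$.
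By \eqref{eq:diff} and \eqref{eq:star},
\[
\dot\lambda=(1-\theta^2)\Phi_uy_u\lesssim\alpha,\qquad H(\dot y-\be_u)\lesssim\alpha .
\]
By \eqref{eq:inv}, $\dot y=\be_u+ty+O_K(\alpha)$ for some scalar $t$.
The term $ty$ does not affect $\Phi_u$, by homogeneity.
The partial derivatives of $\Phi_u$ in $y$ and $\lambda$ are $O_K(1)$.
The change in the weights and the change in $y_u$ contribute equally, and we find
\[
\dot\Phi_u=-2\sum_{v\sim u}w_{uv}\frac{y_v}{a_{uv}^2}+O_K(\alpha).
\]
Since $\dot w\lesssim1$, we have $\dot\Phi_u\lesssim\alpha$, so the sum is $O_K(\alpha)$.
Multiplying it by $y_u=a_{uv}+\theta y_v$ gives
\[
\Phi_u+\theta\sum_{v\sim u}w_{uv}\frac{y_v^2}{a_{uv}^2}\lesssim\alpha .
\]
Each term of the last sum is at least $K^{-O(1)}$, and $|\theta|\ge1/K$. Hence $1\lesssim\alpha$.
\end{proof}

Write $p_{iv}=w_{iv}/d_i$ for the transition probabilities of the random walk on $G$.

\begin{lemma}\label{lem:pair}
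Let the weights be $K$-conditioned with $|y_u|\ge1/K$ for all $u$, and let $\beta,\gamma\in(0,1]$.
Suppose that every vertex $u$ either has a neighbor $v$ with $|a_{uv}|\le\beta$, or has $|\Phi_u|\ge\gamma$.
Let $i\ne j$, and suppose that $|p_{ir}-p_{jr}|\ge1/K$ for some $r\notin\{i,j\}$.
Then $F=y_i-y_j$ satisfies
\[
1\lesssim\beta+\frac{|F|+\norm{\nabla F}_\infty}{\beta\gamma}.
\]
\end{lemma}
\begin{proof}
Put $\alpha=|F|+\norm{\nabla F}_\infty$ and $\eta=\beta+\alpha/(\beta\gamma)$, and let $z$ be the adjoint vector of $F$.
By \eqref{eq:grad}, $z^TE_ey\lesssim\alpha$ for every edge.
By \eqref{eq:adj}, $(Hz)_u\lesssim\alpha$ for $u\notin\{i,j\}$.

We first show that $z_u\lesssim\eta$ for all $u\notin\{i,j\}$.
If $|a_{uv}|\le\beta$ for some $v\sim u$, then \eqref{eq:Ee} and \eqref{eq:a} give
\[
z^TE_{uv}y=-(1-\theta^2)y_vz_u+(\theta z_u-z_v)a_{uv},
\]
so $z_u\lesssim\alpha+\beta$.
Otherwise $|\Phi_u|\ge\gamma$ and $\norm{\dot w}_\infty\le1/\beta$.
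Multiplying \eqref{eq:star} by $z^T$ gives
\[
(1-\theta^2)\Phi_uz_u=z^TE_*y+(Hz)_u\lesssim\alpha/\beta,
\]
so $z_u\lesssim\alpha/(\beta\gamma)$.

It remains to bound $z_i$ and $z_j$.
Multiplying \eqref{eq:adj} by $\ones^T$ gives $\ones^TDz=0$, so $d_iz_i+d_jz_j\lesssim\eta$.
Row $r$ of \eqref{eq:adj} gives $p_{ir}d_iz_i+p_{jr}d_jz_j\lesssim\eta$.
Since $|p_{ir}-p_{jr}|\ge1/K$, these two relations force $z_i,z_j\lesssim\eta$.
Thus $z\lesssim\eta$, and row $i$ of \eqref{eq:adj} yields $1=(Hz)_i+Fd_iy_i\lesssim\eta$.
\end{proof}

\subsection{The Normalized Laplacian}

We now check the remaining hypotheses and combine the lemmas.

\begin{lemma}\label{lem:cond}
Let $M=D$ and suppose that $G$ is not a star.
There is $K=R^{O(1)}$ such that the following hold with probability at least $1-\zeta/4$.
The weights are $K$-conditioned, and every pair $i\ne j$ other than twin leaves has a vertex $r\notin\{i,j\}$ with $|p_{ir}-p_{jr}|\ge1/K$.
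\end{lemma}
\begin{proof}
Let $t=R^{-c}$, where $c$ is a large absolute constant.

\emph{Transition probabilities.}
Some vertex $r\notin\{i,j\}$ is adjacent to $i$ or $j$.
If it is adjacent to only one of them, then $|p_{ir}-p_{jr}|\ge1/(nW)$.
If it is adjacent to both, then one of them, say $i$, has another edge.
In this case $\partial p_{ir}/\partial w_{ir}\ge1/(n^2W)$, while $p_{jr}$ does not depend on $w_{ir}$.
So $|p_{ir}-p_{jr}|\le t$ has probability at most $2tn^2W^2/\sigma$.

\emph{The size of $\theta$ when $G$ is not complete.}
There are nonadjacent vertices $i,j$ with distinct neighbors $u\sim i$ and $v\sim j$.
Otherwise all nonadjacent pairs would be twin leaves, and $G$ would be a star.
Put $\delta=w_{iu}w_{jv}-w_{iv}w_{ju}$.
Varying $w_{iu}$ shows that $|\delta|\le t$ has probability at most $2tW^2/\sigma$.
The principal submatrix of $A$ on $\{i,j,u,v\}$ has determinant $\delta^2$, norm at most $3$, and a zero $2\times2$ diagonal block.
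If $|\delta|>t$, it therefore has two positive eigenvalues, each at least $t^2/27$.
As $\theta$ is the second largest eigenvalue of $D^{-1/2}AD^{-1/2}$, the minimax principle gives $\theta\ge t^2/(27n)$.

\emph{The size of $\theta$ when $G$ is complete.}
The polynomial $\det A$ is nonzero at equal weights, so $A$ is almost surely invertible.
For $u\ne v$, the number $2(A^{-1})_{uv}$ is the logarithmic derivative of $\det A$ in $w_{uv}$, and $\det A$ has degree at most two in that variable.
So $|(A^{-1})_{uv}|\ge1/t$ places $w_{uv}$ within $t$ of one of at most two complex roots.
This has probability at most $4tW/\sigma$.
If all off-diagonal entries of $A^{-1}$ have magnitude at most $1/t$, then $(AA^{-1})_{vu}=0$ gives $|(A^{-1})_{uu}|\le nW/t$.
Then $\norm{A^{-1}}\le n^2W/t$, and $y=\theta A^{-1}Dy$ implies $|\theta|\ge t/(n^3W)$.

For $c$ large enough these failure probabilities sum to at most $\zeta/8$.
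Finally, apply Theorem~\ref{thm:gap} with $k=2$, with $\tau$ equal to the lower bound on $|\theta|$, and with $\epsilon=R^{-O(1)}$ small enough to make its bound at most $\zeta/8$.
By \eqref{eq:basic} this gives $\lambda_3-\lambda_2\ge R^{-O(1)}$.
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $G$ be a connected graph that is not a star, with weights from the noise model, and let $M=D$.
With probability at least $1-\zeta$,
\begin{enumerate}
\item[(i)] $\lambda_2\ge R^{-C}$ and $\lambda_3-\lambda_2\ge R^{-C}$;
\item[(ii)] $|y_i|\ge R^{-C}$ for every vertex $i$;
\item[(iii)] $|y_i-y_j|\ge R^{-C}$ for all $i\ne j$, except that $y_i=y_j$ for twin leaves.
\end{enumerate}
\end{thm}
\begin{proof}
We discard four events, each of probability at most $\zeta/4$.

The first is the failure of Lemma~\ref{lem:cond}.
Outside it, (i) holds, and twin leaves have equal entries because $\theta\ne0$.

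Second, apply Lemma~\ref{lem:entry} and $(\ast)$ to the observables $y_i$. This gives (ii).
Enlarge $K=R^{O(1)}$ so that $|y_i|\ge1/K$ for all $i$.

Let $c_0\ge1$ be an exponent for the relation $\lesssim$ in Lemma~\ref{lem:pair}, and set $\beta=K^{-c_0}/2$.
Third, apply Lemma~\ref{lem:phi}, with $1/\beta$ in place of $K$, and apply $(\ast)$ to the observables $\Phi_u$.
We obtain $\gamma=R^{-O(1)}$ such that $|\Phi_u|\ge\gamma$ whenever $|a_{uv}|>\beta$ for all $v\sim u$.

The hypotheses of Lemma~\ref{lem:pair} now hold for every pair other than twin leaves.
Its conclusion for $F=y_i-y_j$ reads $2\beta\le\beta+(|F|+\norm{\nabla F}_\infty)/(\beta\gamma)$, that is,
\[
|F|+\norm{\nabla F}_\infty\ge\beta^2\gamma .
\]
A last application of $(\ast)$ gives (iii).
\end{proof}

\begin{rem}
The theorem does not extend to all eigenvectors.
Take a path with an odd number of vertices, and draw its weights alternately from $[1/4,1/3]$ and $[2/3,1]$.
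The eigenvector for the eigenvalue $1$ solves $Ay=0$.
Every second entry is zero, and the others decay geometrically along the path.
\end{rem}

\subsection{The Combinatorial Laplacian}

For $M=I$, second derivatives take the place of $\Phi_u$.

\begin{thm}\label{thm:comb}
Let $G$ be any connected graph with $n\ge3$ and weights from the noise model, and let $M=I$.
With probability at least $1-\zeta$, all the numbers $\lambda_{k+1}-\lambda_k$, $|y_i|$, and $|y_i-y_j|$ for $i\ne j$, are at least $R^{-C}$, where $C$ is an absolute constant.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:gap} and \eqref{eq:basic}, the eigenvalue bounds hold with probability at least $1-\zeta/3$.
The weights are then $K$-conditioned with $K=R^{O(1)}$.

Let $F=b^Ty$ with $b=\be_i$ or $b=\be_i-\be_j$, and let $z$ be its adjoint vector.
Let $\alpha$ be the largest magnitude of $F$ and its first and second partial derivatives, and suppose that $\alpha\le1$.
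We claim that
\begin{equation}\label{eq:claim}
z_uy_v\lesssim\alpha^{1/3}\qquad\text{whenever $u=v$ or $u\sim v$.}
\end{equation}

For an oriented edge $e=uv$ write $\Delta_ef=f_u-f_v$.
By \eqref{eq:grad}, $\partial_eF=-\Delta_ez\,\Delta_ey$, so $\Delta_ez\,\Delta_ey\lesssim\alpha$.
Fix an oriented edge $e'=pq$, and put $s=\Delta_{e'}y$ and $t=\Delta_{e'}z$. Then $st\lesssim\alpha$.
Let $g\perp y$ solve $Hg=\be_p-\be_q-sy$.
Then $g\lesssim1$, and the symmetry of $H$ gives $b^Tg=t$.

By \eqref{eq:diff}, both $\partial_{e'}\lambda$ and $\partial_{e'}y$ are $O_K(|s|)$.
Differentiating $(H+yy^T)z=b-Fy$ therefore gives $\partial_{e'}z=-tg+O_K(|s|)$.
For every edge $e$ it follows that
\[
\partial_{e'}\partial_eF=t\,\Delta_eg\,\Delta_ey+O_K(|s|),
\qquad\text{and hence}\qquad t^2\,\Delta_eg\,\Delta_ey\lesssim\alpha .
\]
Summation by parts gives the identity
\[
\sum_uy_u\big(z_u(Hg)_u-g_u(Hz)_u\big)=\sum_{e=uv}w_e\,\Delta_ey\,\big(z_v\Delta_eg-g_v\Delta_ez\big).
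\]
The left side is $(y_p-y_i)t+O_K(\alpha+|s|)$.
After multiplication by $t^2$ the right side is $O_K(\alpha)$, so $(y_p-y_i)t^3\lesssim\alpha$.
Since $|y_p-y_i|\le2$, we conclude that
\begin{equation}\label{eq:level}
(y_p-y_i)(z_p-z_q)\lesssim\alpha^{1/3}\qquad\text{for all }p\sim q .
\end{equation}
Now multiply row $u$ of $\lambda z=Lz-b+Fy$ by $y_u-y_i$.
By \eqref{eq:level} and $(y_u-y_i)b_u\lesssim\alpha$, we get $(y_u-y_i)z_u\lesssim\alpha^{1/3}$ for every $u$.
Using \eqref{eq:level} again, $(y_v-y_i)z_u\lesssim\alpha^{1/3}$ for $v\sim u$.
Subtracting gives $z_u(y_u-y_v)\lesssim\alpha^{1/3}$.
Hence $\lambda z_uy_u=z_u(Ly)_u\lesssim\alpha^{1/3}$, and \eqref{eq:claim} follows.

For $b=\be_i$, Lemma~\ref{lem:nodal} and \eqref{eq:claim} give $1\lesssim\alpha$.
For $b=\be_i-\be_j$, suppose also that $|y_u|\ge1/K$ for all $u$.
Then \eqref{eq:claim} gives $z\lesssim\alpha^{1/3}$, and row $i$ of \eqref{eq:adj} again gives $1\lesssim\alpha$.
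In both cases $\alpha\ge\kappa$ for some $\kappa=K^{-O(1)}$, and this is trivially true if $\alpha>1$.

Each $\partial_eF$ is an observable, by Cramer's rule for $(H+yy^T)z=b-Fy$.
Let $0<\beta<\kappa$, and suppose that $\alpha\ge\kappa$ and $|F|\le\beta^2$.
Then either $\norm{\nabla F}_\infty\ge\beta$, or some edge has $|\partial_eF|\le\beta$ and $\norm{\nabla\partial_eF}_\infty\ge\kappa$.
By Lemma~\ref{lem:ball} this has probability at most $R^{O(1)}\beta/\kappa$.
Apply this bound to all entries, with $\beta=R^{-O(1)}$ chosen to make the total at most $\zeta/3$.
Then enlarge $K$ so that $|y_u|\ge1/K$ for all $u$, and apply it in the same way to all differences.
\end{proof}

\section{Recovering the Fiedler Cut}\label{sec:tol}

In this section $M=D$, the graph is not a star, and the weights come from the noise model.
Let $C$ be the constant of Theorem~\ref{thm:main}, and put
\[
\epsilon_0=R^{-2C-1},\qquad x_*=D^{1/2}y .
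\]

\subsection{A Residual Tolerance}

We pass from residual to error, and from error to sweep cuts, as in~\cite[Section 2]{FSB}.
Theorem~\ref{thm:main} supplies the two quantities that this argument needs.

\begin{thm}\label{thm:tol}
With probability at least $1-\zeta$, every unit vector $x$ with
\begin{equation}\label{eq:tol}
\norm{\Lh x-\lambda_2x}\le\epsilon_0
\end{equation}
has the following properties, for one choice of the sign of $y$.
The entries of $D^{-1/2}x$ have the same signs as those of $y$, and they are in the same order except among twin leaves.
Every sweep cut of $y$ is a sweep cut of $D^{-1/2}x$, and $\phi(D^{-1/2}x)=\phi(y)$.
\end{thm}
\begin{proof}
Assume the conclusions of Theorem~\ref{thm:main}.
By (i), the component of $x$ orthogonal to $x_*$ has norm at most $\epsilon_0R^C$.
With the right sign, $\norm{x-x_*}\le\sqrt2\,\epsilon_0R^C$.
Since $R\ge3W$,
\[
\norm{D^{-1/2}x-y}_\infty\le\sqrt{2W}\,R^{-C-1}<R^{-C}/2 .
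\]
By (ii) and (iii), this proves every claim except $\phi(D^{-1/2}x)\ge\phi(y)$.

A sweep cut of $D^{-1/2}x$ that is not a sweep cut of $y$ splits exactly one class of twin leaves.
Move the leaves of that class that are separated from their neighbor to the neighbor's side, and let $a$ be their volume.
If this empties one side, then the cut had conductance $1\ge\phi(y)$.
Otherwise the result is a sweep cut of $y$.
The cut weight has dropped by $a$ and the smaller volume by at most $a$, so the conductance has not increased.
\end{proof}

\subsection{The Power Method}

Condition \eqref{eq:tol} mentions $\lambda_2$, which a solver does not know.
With a random start the computable residual is enough.

\begin{thm}\label{thm:power}
Let $x_0$ be a uniformly random unit vector orthogonal to $D^{1/2}\ones$, and let $x_{t+1}$ be $(I-\Lh/2)x_t$ scaled to unit length.
Stop at the first iterate whose residual is at most $\epsilon_0\zeta/(2\sqrt n)$.
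With probability at least $1-2\zeta$, the method stops within
\[
O\Big(\frac{\log R}{\lambda_3-\lambda_2}\Big)\le R^{O(1)}
\]
steps, at a vector that has all the properties in Theorem~\ref{thm:tol}.
\end{thm}
\begin{proof}
With probability at least $1-2\zeta$, the conclusions of Theorem~\ref{thm:main} hold and $|x_0^Tx_*|\ge\zeta/\sqrt n$.
On the orthogonal complement of $D^{1/2}\ones$, the matrix $I-\Lh/2$ is positive semidefinite with dominant eigenvector $x_*$.
So $|x_t^Tx_*|$ is nondecreasing in $t$.

Let $\mu_t$ be the Rayleigh quotient of $x_t$. Then
\[
|\lambda_2-\mu_t|\,|x_t^Tx_*|=|x_*^T(\Lh x_t-\mu_tx_t)|\le\norm{\Lh x_t-\mu_tx_t}.
\]
When the method stops we thus have $|\lambda_2-\mu_t|\le\epsilon_0/2$, and \eqref{eq:tol} follows.
The tangent of the angle between $x_t$ and the line through $x_*$ is at most $(\sqrt n/\zeta)\exp(-t(\lambda_3-\lambda_2)/2)$.
The residual is at most twice this tangent, which gives the number of steps.
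\end{proof}

\subsection{The Lanczos Method}

The cost of an iterative solver depends on the tolerance only through its logarithm.
The large exponent $C$ therefore has little effect, and the explicit bound of Theorem~\ref{thm:gap} determines the running time.

We use two known results.
First, for $\eta\in(0,1)$, a randomized Laplacian solver provides with probability at least $1-\zeta$ a symmetric linear operator $Z$ with $(1-\eta)L^+\preceq Z\preceq(1+\eta)L^+$.
Building it and applying it to a vector each take an expected $m\log^{O(1)}(n/(\zeta\eta))$ operations~\cite{STsolve,KS}.
Second, let a positive semidefinite matrix have leading eigenvalues $\nu_1$ and $\nu_2\le(1-g)\nu_1$.
Suppose that the unit start vector has inner product at least $a$ in magnitude with the dominant eigenvector.
Then after $O(g^{-1/2}\log(2/(ag\epsilon)))$ Lanczos steps the leading Ritz vector is within $\epsilon$ of that eigenvector, up to sign~\cite[Chapter 12]{Parlett}.

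\begin{thm}\label{thm:lanczos}
There is a randomized algorithm that, given the weighted graph and $\sigma,W,\zeta$, uses an expected
\[
m^{3/2}(\sigma\zeta)^{-1/2}(\log R)^{O(1)}
\]
operations of exact arithmetic and has the following guarantee.
With probability at least $1-4\zeta$, either $\lambda_2>1/2$ or it returns a vector with all the properties in Theorem~\ref{thm:tol}.
\end{thm}
\begin{proof}
Put $\gamma=\sigma\zeta/(128\,m\log(nW))$.
By Theorem~\ref{thm:gap} with $\tau=1/2$, the event that $\lambda_2\le1/2$ and $\lambda_3\le(1+\gamma)\lambda_2$ has probability at most $\zeta$.
So we may assume that $\Lh^+$ has dominant eigenvector $x_*$ and relative gap at least $\gamma/2$.

Let $\Pi$ be the orthogonal projector onto the complement of $D^{1/2}\ones$.
Then $\Lh^+=\Pi D^{1/2}L^+D^{1/2}\Pi$.
Take $\eta=c\gamma\epsilon_0$ for a small absolute constant $c$, and put $B=\Pi D^{1/2}ZD^{1/2}\Pi$.
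Then $\norm{B-\Lh^+}\le\eta\norm{\Lh^+}$.
By the Weyl and Davis--Kahan bounds, $B$ has relative gap at least $\gamma/4$ and a dominant unit eigenvector within $\epsilon_0/4$ of $x_*$.

Run the Lanczos method on $B$ from a uniformly random unit vector, for which $a\ge\zeta/\sqrt n$ with probability at least $1-\zeta$.
After $O(\gamma^{-1/2}\log R)$ steps we obtain a unit vector within $\epsilon_0/2$ of $\pm x_*$, and it satisfies \eqref{eq:tol}.
Each step costs $m(\log R)^{O(1)}$ operations.
The tridiagonal eigenproblem is solved to the required accuracy within the same total bound, by bisection and inverse iteration.
The four possible failures are those of Theorem~\ref{thm:gap}, the solver, the start vector and Theorem~\ref{thm:tol}.
\end{proof}

In the excluded case $\lambda_2>1/2$, every cut has conductance greater than $1/4$.

\section{Conclusions}

A residual tolerance for spectral partitioning depends on a gap between eigenvalues and on gaps between the entries of an eigenvector.
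Under independent noise in the existing edge weights, both are bounded below by inverse polynomials with high probability.
For the normalized Laplacian only stars and twin leaves are exceptions, and neither affects the conductance of the best sweep cut.
So in this model a logarithmic number of correct bits determines the Fiedler cut, on graphs with or without cluster structure.

Several questions remain.
The exponent $C$ from our proof is much too large for practical use, and its best value is unknown.
The analysis of the ring of cliques in~\cite{FSB} suggests that a small exponent may be possible.
It is also open whether the factor $m$ in Theorem~\ref{thm:gap} can be reduced for $k=2$, which would improve Theorem~\ref{thm:lanczos}.
Finally, our theorems treat a single bisection.
In recursive partitioning the later subgraphs depend on the noise, and they need a separate argument.

\end{document}
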